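\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Sn}{\mathbb{S}_+^n}
\newcommand{\dH}{d_{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Lyapunov and Riccati Equations from a Single Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Lin used nonlinear Perron--Frobenius theory to show that the Lyapunov
and algebraic Riccati equations have a unique positive definite solution $P$,
and that a suitably tuned homogeneous system converges to $P$ in Hilbert
metric. They assume observability, together with stability (Lyapunov) or
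controllability (Riccati). Under the same assumptions, we derive these
conclusions, in continuous and discrete time, from one comparison inequality
obtained by completing a square. No fixed-point theorem or spectral radius is
involved. The proof identifies the tuning parameter as $1/\tr P$. It also
gives an exponential rate for the Riccati equations, where Wu and Lin obtained
only asymptotic convergence.
\end{abstract}

\section{Introduction}

The solvability of the Lyapunov and algebraic Riccati equations is a classical
part of linear control theory \cite{Kalman,LR,AFIJ}. It has recently been
revisited with methods for maps on cones. Pates \cite{Pates} solved the
discrete-time Lyapunov equation by normalizing the trace and applying
Brouwer's theorem. Wu and Lin \cite{WL} then treated four equations, Lyapunov
and Riccati in continuous and discrete time, by inserting a factor
$\alpha\tr X$ that makes the associated dynamics homogeneous.

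The main result of \cite{WL} consists of its Facts 1--4 and the convergence
statements proved with them. Suppose that $(A,C)$ is observable, and that $A$
is stable (Lyapunov) or $(A,B)$ is controllable (Riccati). Then the equation
has a unique positive definite solution $P$. Moreover, for a suitable $\alpha$,
every nonzero positive semi-definite trajectory of the homogeneous system
tends to $P$ in Hilbert metric, exponentially in the Lyapunov case. The proof
of this combined statement in \cite{WL} is the only earlier one that we know.
It quotes from nonlinear Perron--Frobenius theory \cite{LN} the existence of
an eigenvector, the convergence of iterates to it, and the continuity of the
cone spectral radius. It then locates $\alpha$ by an intermediate value
argument, separately for each equation.

Our observation is that $\alpha\tr X(t)$ acts as a time-varying weight on the
running cost of a linear-quadratic problem. Raising the weight by
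$\varepsilon$ raises the optimal cost by at least $\varepsilon$ times the
unweighted optimal cost. This gives both uniqueness and convergence. Since $P$
is constructed first, no search for $\alpha$ is needed.

Under the assumptions above, the paper makes two contributions.
\begin{enumerate}
\item It gives one self-contained proof for all four equations. The tools are
completion of squares, monotone limits, local solvability of ordinary
differential equations, and the Gr\"onwall and AM--GM inequalities.
\item It shows that the tuned homogeneous Riccati systems converge
exponentially, with a bound that is uniform in the initial condition after a
fixed time. Error bounds of this kind are left for future work in \cite{WL}.
\end{enumerate}

Several ingredients are old. The homogeneous systems are those of \cite{WL}.
The cost formula and the construction of $P$ as a monotone limit go back to
Kalman \cite{Kalman}, and comparison theorems for Riccati equations are
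standard \cite{AFIJ}. The uniqueness step is Krasnosel'skii's argument for
concave operators \cite{Kras}. The last step is Doeblin's minorization
argument; see \cite{GQ} for linear maps on cones and \cite{Krause} for related
results on concave maps. Trapping value iterates between multiples of the
optimal cost is also a known device \cite{LinRan}. Contraction properties of
the ordinary Riccati iteration, which has no trace factor, appear in
\cite{Bougerol,LW}. What we add is the use of weights to control the trace
factor (Lemma~\ref{lem:gap}), which lets these elementary arguments replace
the Perron--Frobenius theory.

Section~\ref{sec:prelim} proves the comparison inequality, and
Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:positive} applies the same proof to the Bellman equation of a
positive control system, which is also considered in \cite{WL}.

\medskip
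\noindent\emph{Notations:} $\Sn$ is the cone of positive semi-definite
$n\times n$ matrices, and $\succeq$, $\succ$ are the associated orders. The
matrices $A\in\mathbb{R}^{n\times n}$, $B$, $C$ and $R\succ0$ are real and of
compatible sizes. Time runs over $[0,\infty)$ in continuous time (CT) and over
$\{0,1,2,\dots\}$ in discrete time (DT). We write $\Delta X(t)$ for
$\dot X(t)$ in CT and for $X(t+1)-X(t)$ in DT. \emph{Stable} means Hurwitz in
CT and Schur stable in DT.

\section{Preliminaries on Weighted Riccati Dynamics}\label{sec:prelim}

\begin{definition}[Hilbert metric]
For $X\in\Sn\setminus\{0\}$ and $P\succ0$, let $m$ be the largest and $M$ the
smallest number with $mP\preceq X\preceq MP$. Then $\dH(X,P)=\ln(M/m)$, which
is $+\infty$ if $m=0$.
\end{definition}

The Riccati operator is
\[
\Ric(X)=
\begin{cases}
A^\top X+XA-XBR^{-1}B^\top X+C^\top C & \text{(CT)},\\[2pt]
A^\top XA-X-A^\top XB(R+B^\top XB)^{-1}B^\top XA+C^\top C & \text{(DT)}.
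\end{cases}
\]

\begin{definition}[Weighted trajectory]
Let $w$ be a positive function of time, continuous in CT. A \emph{trajectory
with weight $w$} is a symmetric solution of
\[
\Delta X=w\Ric(X/w),\qquad X(0)\succeq0 .
\]
We also count $X\equiv0$ as a trajectory, with weight $w\equiv0$.
\end{definition}

Consider the plant $\dot x=Ax+Bu$ in CT, with piecewise continuous inputs, or
$x(\tau+1)=Ax(\tau)+Bu(\tau)$ in DT. Its initial state is $x(0)=\xi$ and its
running cost is $\ell=\|Cx\|^2+u^\top Ru$.

\begin{lemma}[Cost formula]\label{lem:cost}
A trajectory with weight $w$ on $[0,t]$ satisfies
\begin{equation}\label{eq:cost}
\xi^\top X(t)\xi=\min_u\Big\{x(t)^\top X(0)x(t)
+\int_0^t w(t-\tau)\,\ell(\tau)\,d\tau\Big\}
\end{equation}
for every $\xi$. In DT the integral stands for
$\sum_{\tau=0}^{t-1}w(t-1-\tau)\ell(\tau)$. In particular, $X(t)\succeq0$.
\end{lemma}

\begin{proof}
The case $w\equiv0$ is trivial. Otherwise put
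$V(\tau)=x(\tau)^\top X(t-\tau)x(\tau)$. Completing the square gives
\[
\Delta V+w\ell=(u+Kx)^\top S\,(u+Kx).
\]
In CT, $S=wR$ and $K=S^{-1}B^\top X$, with $X$ and $w$ evaluated at $t-\tau$.
In DT, $S=wR+B^\top XB$ and $K=S^{-1}B^\top XA$, with $X$ and $w$ evaluated at
$t-1-\tau$; here $X\succeq0$ by induction on $t$. In both cases $S\succ0$.
Integrating or summing shows that the expression in braces is at least
$V(0)=\xi^\top X(t)\xi$, with equality for $u=-Kx$.
\end{proof}

Let $W$ be the trajectory with weight $1$ and $W(0)=0$, so that
\begin{equation}\label{eq:W}
\xi^\top W(t)\xi=\min_u\int_0^t\ell(\tau)\,d\tau .
\end{equation}
It exists for all time, because \eqref{eq:W} lies between $0$ and the cost of
$u=0$. If $(A,C)$ is observable, then
\begin{equation}\label{eq:obs}
W(n)\succ0 .
\end{equation}
Indeed, zero cost forces $u=0$ and $Cx=0$ on $[0,n)$, and hence $\xi=0$.

\begin{lemma}[Comparison]\label{lem:comp}
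Let $X$ and $Y$ be trajectories with weights $w$ and $v$. If
$X(0)\succeq Y(0)$ and $w\ge v+\varepsilon$ on $[0,t)$, where
$\varepsilon\ge0$, then
\[
X(t)\succeq Y(t)+\varepsilon W(t).
\]
\end{lemma}

\begin{proof}
For each input, the cost in \eqref{eq:cost} for $X$ is at least the cost for
$Y$ plus $\varepsilon$ times the cost for $W$. It is therefore at least
$\xi^\top Y(t)\xi+\varepsilon\,\xi^\top W(t)\xi$. Now minimize over the input.
\end{proof}

\section{Lyapunov and algebraic Riccati equations}\label{sec:main}

The algebraic Riccati equation is
\begin{equation}\label{eq:ARE}
\Ric(P)=0,
\end{equation}
and the Lyapunov equation is the case $B=0$. For $\alpha>0$, the homogeneous
system of Wu and Lin is
\begin{equation}\label{eq:hom}
\Delta X=H(X),\qquad
H(X)=\alpha\tr(X)\,\Ric\Big(\frac{X}{\alpha\tr X}\Big),\qquad H(0)=0 .
\end{equation}
Its solutions are trajectories with weight $\alpha\tr X$. Expanding $H$ gives
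the four systems of \cite{WL}. The CT Riccati system is written there as
$\dot X=\alpha H(X)$, which only rescales time.

\begin{theorem}\label{thm:main}
Let $(A,C)$ be observable, and let $A$ be stable or $(A,B)$ be controllable.
The following hold in CT and in DT.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:ARE} has exactly one solution $P\in\Sn$, and
$P\succ0$.
\item[(b)] Let $\alpha=1/\tr P$. There is $\delta\in(0,1)$ such that every
solution of \eqref{eq:hom} with $X(0)\in\Sn\setminus\{0\}$ exists for all
$t\ge0$ and satisfies
\begin{align}
\dH(X(t),P)&\le(1-\delta)^{\lfloor t/n\rfloor}\,\dH(X(0),P), && t\ge0,
\label{eq:rate1}\\
\dH(X(t),P)&\le(1-\delta)^{\lfloor t/n\rfloor-1}\ln(1/\delta), && t\ge n.
\label{eq:rate2}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
If \eqref{eq:hom} has an equilibrium $X\in\Sn\setminus\{0\}$, then
$X/(\alpha\tr X)=P$ by (a), so $\alpha=1/\tr P$. Our $\alpha$ is therefore the
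one selected in \cite{WL}. The right-hand side of \eqref{eq:rate1} is at most
$ke^{-\lambda t}\dH(X(0),P)$ with $k=1/(1-\delta)$ and $\lambda=(\ln k)/n$,
which is the form used there for Lyapunov equations. The bound
\eqref{eq:rate2} also covers singular initial conditions.
\end{remark}

\subsection{Existence and uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Every $\xi$ admits an input of finite total cost. Take $u=0$ if $A$ is stable,
and otherwise steer the state to $0$ and then switch the input off. So
\eqref{eq:W} is bounded in $t$. It is also nondecreasing, so $W(t)$ converges
to some $P\succeq0$. Then $\Delta W=\Ric(W)\to\Ric(P)$, and this limit is zero
because $W$ is bounded.

Let $P_1,P_2\in\Sn$ solve \eqref{eq:ARE}. They are constant trajectories with
weight $1$, so Lemma~\ref{lem:comp} with $Y\equiv0$ gives
$P_i\succeq W(n)\succ0$. Let $\theta>0$ be the largest number with
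$P_1\succeq\theta P_2$. The constant trajectory $\theta P_2$ has weight
$\theta$. If $\theta<1$, Lemma~\ref{lem:comp} gives
\[
P_1\succeq\theta P_2+(1-\theta)W(n)\succ\theta P_2,
\]
contradicting the choice of $\theta$. Hence $P_1\succeq P_2$, and $P_1=P_2$ by
symmetry.
\end{proof}

\subsection{Convergence of the homogeneous system}

For two ordered solutions of \eqref{eq:hom}, the difference of the weights is
$\alpha$ times the trace of the gap between them. This difference decays at
most exponentially, so Lemma~\ref{lem:comp} applies.

\begin{lemma}\label{lem:gap}
Let $C\ne0$ and $\alpha>0$. Solutions of \eqref{eq:hom} starting in
$\Sn\setminus\{0\}$ exist and remain there for all $t\ge0$. Moreover, there is
$\kappa\in(0,1]$ such that any two solutions with $X(0)\succeq Y(0)\succeq0$,
where $Y\equiv0$ is allowed, satisfy
\begin{equation}\label{eq:gap}
X(t)\succeq Y(t)+\alpha\kappa^t\tr\big(X(0)-Y(0)\big)\,W(t),\qquad t\ge0 .
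\end{equation}
\end{lemma}

\begin{proof}
Let $g=\alpha\tr(X-Y)$ be the difference of the weights. If $g(0)=0$, then
$X=Y$, so assume $g(0)>0$. By Lemma~\ref{lem:comp}, \eqref{eq:gap} follows once
we show that $g(t)\ge\kappa^tg(0)$ for all $t$.

In DT, Lemma~\ref{lem:comp} applied to one step at a time gives
\[
X(t+1)-Y(t+1)\succeq g(t)W(1)=g(t)\,C^\top C .
\]
Take traces and put $\kappa=\min\{1,\alpha\tr(C^\top C)\}$. The case
$Y\equiv0$ shows that $X$ never vanishes.

In CT, $H$ is smooth on $\{\tr X>0\}$, so solutions exist locally and are
unique. They lie in $\Sn$ by Lemma~\ref{lem:cost}. The derivative of $H$ is
constant along rays, hence bounded on $\Sn\setminus\{0\}$, so $H$ is Lipschitz
on $\Sn$. Since $\|Z\|\le\tr Z$ for $Z\succeq0$, there is a constant $c\ge0$,
independent of the solutions, with $|\dot g|\le cg$ whenever $X\succeq Y$. Up
to a first zero of $g$, Lemma~\ref{lem:comp} gives $X\succeq Y$, and therefore
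\[
e^{-ct}g(0)\le g(t)\le e^{ct}g(0).
\]
So $g$ has no zero, and we take $\kappa=e^{-c}$. For $Y\equiv0$, these bounds
keep $X$ in a compact subset of $\Sn\setminus\{0\}$ on bounded time intervals,
which gives global existence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\alpha\tr P=1$, all nonnegative multiples of $P$ are equilibria of
\eqref{eq:hom}. Let $m$ and $M$ be the best constants in
$mP\preceq X(0)\preceq MP$. By Lemma~\ref{lem:gap},
$mP\preceq X(t)\preceq MP$ for all $t$. By time invariance, $\dH(X(t),P)$ is
nonincreasing.

Fix $0<\mu<\lambda_{\min}(W(n))$. Because $P\preceq(\tr P)I$, we have
\[
P\succeq W(n)\succ\mu I\succeq\alpha\mu P .
\]
In particular, $\delta=\kappa^n(\alpha\mu)^2$ lies in $(0,1)$. Choose a unit
vector $z$ with $z^\top X(0)z=Mz^\top Pz$. Then
\[
\tr\big(X(0)-mP\big)\ge z^\top\big(X(0)-mP\big)z\ge\mu(M-m).
\]
So \eqref{eq:gap} with $Y\equiv mP$ gives
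\[
\big((1-\delta)m+\delta M\big)P\preceq X(n)\preceq MP .
\]
The coefficient on the left is at least $\delta M$. By the AM--GM inequality
it is also at least $m^{1-\delta}M^\delta$. Hence
\[
\dH(X(n),P)\le\min\big\{\ln(1/\delta),\ (1-\delta)\,\dH(X(0),P)\big\}.
\]
Repeating this from the times $n,2n,\dots$ proves \eqref{eq:rate1} and
\eqref{eq:rate2}.
\end{proof}

\subsection{Discussion}

The proof of Theorem~\ref{thm:main} is now complete. Observability entered
only through \eqref{eq:obs}, which also implies $C\neq0$. Stability or
controllability served only to bound $W$. The theorem therefore holds whenever
$(A,C)$ is observable and $(A,B)$ is stabilizable.

The inequality \eqref{eq:gap} replaces the four strict positivity lemmas of
\cite{WL}, together with the Schur complement inequalities and the Euler
approximation behind them. Because it is quantitative, it also replaces the
convergence theorems of Perron--Frobenius theory.

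On the way to their result, Wu and Lin obtain a Perron--Frobenius vector for
every $\alpha$. We did not need these vectors, but they too follow from
Lemma~\ref{lem:gap}.

\begin{corollary}
Let $(A,C)$ be observable and $\alpha>0$. Then \eqref{eq:hom} has exactly one
invariant ray in $\Sn$. It is spanned by some $X_*\succ0$, and
$\dH(X(t),X_*)\to0$ exponentially for every $X(0)\in\Sn\setminus\{0\}$.
\end{corollary}

\begin{proof}
Put $a=\alpha\kappa^n$. There is $b>a$ such that every solution satisfies
\[
a\tr(Y(0))\,W(n)\preceq Y(n)\preceq b\tr(Y(0))\,W(n).
\]
The lower bound is \eqref{eq:gap}. The upper bound follows from
\eqref{eq:obs}, homogeneity, and compactness of $\{Y\succeq0:\tr Y=1\}$.

Put $\eta=a/b$. Let $X$, $Y$ be nonzero solutions with
$mY(0)\preceq X(0)\preceq MY(0)$, where $m\ge0$, and let
$\sigma=\tr X(0)/\tr Y(0)\in[m,M]$. Since $mY$ and $MY$ are solutions,
\eqref{eq:gap} gives
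\[
\big(m+\eta(\sigma-m)\big)Y(n)\preceq X(n)
\preceq\big(M-\eta(M-\sigma)\big)Y(n).
\]
Thus $M/m-1$ shrinks by the factor $1-\eta$ every $n$ time units. For any two
nonzero solutions, the first display gives $M/m\le\eta^{-2}$ at time $n$.
Hence
\begin{equation}\label{eq:two}
e^{\dH(X(t),Y(t))}-1\le\eta^{-2}(1-\eta)^{\lfloor t/n\rfloor-1},\qquad t\ge n .
\end{equation}
For matrices of unit trace we have $m\le1\le M$, so their distance in operator
norm is at most $e^{\dH}-1$. Taking $Y=X(\cdot+h)$ in \eqref{eq:two} shows that
$X(t)/\tr X(t)$ is Cauchy. By continuous dependence on initial data, its limit
$X_*$ spans an invariant ray, and $X_*\succ0$ by the first display. Convergence
and uniqueness follow from \eqref{eq:two} with $Y(0)=X_*$.
\end{proof}

\section{Riccati equations in positive control systems}\label{sec:positive}

The last equation treated in \cite{WL} is the Bellman equation
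\begin{equation}\label{eq:pos}
p=f_1(p),\qquad f_w(p)=ws+A^\top p-E^\top|wr+B^\top p|,
\end{equation}
whose solvability was studied by Li and Rantzer \cite{LiRan}. In this section,
inequalities and absolute values are entrywise, and $\dH$ refers to that order.
We assume $E\ge0$, $A\ge|B|E$ and $s\ge E^\top|r|$, together with
\begin{enumerate}
\item[\textbf{H1}] $A-BL$ is Schur stable for some $L$ with $|L|\le E$;
\item[\textbf{H2}] $(s-E^\top|r|)^\top\sum_{i=0}^{n-1}(A-|B|E)^i>0$.
\end{enumerate}
With $\one$ the vector of ones, the homogeneous system is $X(t+1)=F(X(t))$,
where $F(X)=f_{\alpha\one^\top X}(X)$.

\begin{remark}
The standing inequalities are printed in \cite{WL} in the weaker form
$A\ge|BE|$, $s\ge E^\top r$. The form above is needed for $F$ to preserve
$\mathbb{R}^n_+$ for every $\alpha>0$, as the argument there also requires. To
see this, evaluate $F$ at the coordinate vectors and let $\alpha\to0$ and
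$\alpha\to\infty$.
\end{remark}

\begin{corollary}
Under these assumptions, \eqref{eq:pos} has exactly one solution $p\ge0$, and
$p>0$. For $\alpha=1/\one^\top p$ and some $\delta\in(0,1)$, the bounds
\eqref{eq:rate1} and \eqref{eq:rate2} hold with $p$ in place of $P$ for every
$X(0)\in\mathbb{R}^n_+\setminus\{0\}$.
\end{corollary}

\begin{proof}
We have
\[
f_w(p)=\min_{|L|\le E}\big\{(A-BL)^\top p+w\,(s-L^\top r)\big\},
\]
an entrywise minimum of linear maps of $(p,w)$ with nonnegative coefficients.
So $f_w(p)$ is monotone, positively homogeneous and superadditive in $(p,w)$.
Let $W(0)=0$ and $W(t+1)=f_1(W(t))$. Induction on $t$ then gives
Lemma~\ref{lem:comp} for the trajectories $X(t+1)=f_{w(t)}(X(t))$.

The sequence $W$ is nondecreasing. It is bounded by
$\sum_{i\ge0}((A-BL)^\top)^i(s-L^\top r)$, with $L$ from \textbf{H1}. Also
$f_1(p)\ge s-E^\top|r|+(A-|B|E)^\top p$ for $p\ge0$, so \textbf{H2} gives
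$W(n)>0$, and hence $W(1)\ne0$.

These are the only facts about the dynamics used in the DT proofs of
Lemma~\ref{lem:gap} and Theorem~\ref{thm:main}. Those proofs now apply with
$\one^\top X$ for $\tr X$, $\one$ for $I$, $W(1)$ for $C^\top C$, the smallest
entry for $\lambda_{\min}$, and an entry of $X$ for $z^\top Xz$.
\end{proof}

Since $F$ is piecewise linear, an asymptotic geometric rate in this case also
follows from \cite[Corollary~4.4]{Lins} once convergence is known.

\section{Conclusion}

Reading the trace factor as a weight on the running cost reduces the main
result of \cite{WL} to a monotone limit and one comparison inequality. Under
observability, with stability or controllability, the same argument covers the
Lyapunov and Riccati equations in both time domains and gives exponential
convergence in each case. We have not tried to optimize the constant $\delta$.

\end{document}
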